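# The Capital Needed to Corrupt Crowdsourced Outcome Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized prediction market is settled by arbiters who are paid from a pot of fees and deposits. We ask whether any mechanism can use a small pot to resist a much richer manipulator. For finite mechanisms with public ballots, a commonly known outcome, and risk-neutral arbiters with no other stake, the answer is no. With any escrow larger than the pot, a manipulator can post a reward contract, open to arbiters and outsiders, under which all subgame perfect equilibria give nearly the same distribution of settlements, whatever the truth. In equilibrium the contract pays almost nothing. This holds for any number of arbiters and rounds of appeal. The threshold is sharp: against contracts with a fixed smaller escrow, majority voting among many arbiters retains an accurate equilibrium. If arbiters can irrevocably delegate their ballots, an arbitrarily small escrow defeats every finite truthful mechanism, even with secret ballots, private signals, and bounded hidden stakes.

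## 1 Introduction

The price in a prediction market is a useful forecast only if traders expect the market to be settled correctly. Decentralized platforms leave settlement to a group of paid arbiters. Freeman, Lahaie, and Pennock (2017) showed that trading fees can finance a truthful equilibrium among arbiters with bounded positions in the market. They also observed that their budget does not depend on the number of arbiters $m$: a larger panel dilutes rewards as fast as it dilutes influence.

A trader with a large position need not be an arbiter, however. He can offer the arbiters a contract of his own. To make it credible he must place in *escrow* the most that it could ever pay. If the mechanism distributes at most $R$, an escrow just above $mR$ outbids it for every arbiter at once. Majority voting falls to an escrow of order $R$. A design near the top of this range would let a small fee protect a very large market, simply by recruiting more arbiters. We prove three results about this question.

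First, *no mechanism with public ballots withstands more than its pot* (Theorem 1). We allow arbitrary finite ballots, payment rules, lotteries, and appeals. We let the arbiters know the outcome, hold no position, and play the most accurate equilibrium available. Any escrow above $R$ still produces an expected error of nearly $1/2$ or more on one of the two outcomes. The manipulator needs no private channel and no commitment from any arbiter.

Second, *the pot can be attained* (Theorem 2). In the same model, a large panel voting by majority has an equilibrium with exponentially small error under every contract whose escrow is a fixed fraction below $R$.

Third, *this protection disappears if ballots can be delegated* (Theorem 3). A voting pool with arbitrarily small escrow can make any individually rational distribution of ballots the only one that survives iterated strict dominance. For a truthful mechanism with bounded stakes, one such distribution is independent of the truth.

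**Related Work.** Goel, Filos-Ratsikas, and Faltings (2020) and Wüthrich, York, and Parkes also study reporters with an interest in the aggregate outcome. In our setting an adversary designs that interest after seeing the mechanism.

Bribes that cost little in equilibrium appear in Monderer and Tennenholtz (2004), Dal Bó (2007), and Miller's $P+\epsilon$ attack (Buterin 2015). They rely on promises that are never called. The general construction insures every player against every profile, which here bounds the escrow only by about $mR$. George and Lesaege (2021) study the required budget for particular voting games. Breidenbach et al. (2021) and Mouallem et al. (2026) obtain bribery resistance quadratic in the number of participants, in settings where one alert defeats the adversary. Liu et al. (2026) secure market settlement using a trusted second tier. We know of no earlier tight bound covering all public-ballot mechanisms without a trusted party.

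We take from Govindan and Wilson (2005) and Govindan, Laraki, and Pahl (2023) the method of removing equilibria with Hopf's theorem and realizing the modified map in a finite game. Our contribution is to identify the profiles at which a given escrow can cancel a mechanism's incentives, and to prove that only one component of this set has nonzero degree once the escrow exceeds the pot.

Theorem 3 combines two known ideas. One is that commitment devices support individually rational outcomes (Tennenholtz 2004; Kalai et al. 2010; see also Sandomirskiy and Wincelberg 2026). The other is Abreu and Matsushima's (1992) division of a decision into many unlikely pieces, which can select even a Pareto-dominated equilibrium (Glazer and Rosenthal 1992).

## 2 Preliminaries

There are $m\ge2$ arbiters and an outcome $X\in\{0,1\}$. All agents are risk neutral.

**Mechanisms.** A *transparent mechanism* is a finite tree whose nodes are histories. At each internal node, the arbiters simultaneously cast ballots from finite sets, which may be singletons. The ballots are published, and a public lottery depending on them selects the next node. Each leaf specifies a *settlement* $g\in[0,1]$, the payout of one share, and payments
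$$t_i\ge0,\qquad \sum_i t_i\le R .$$
We call $R>0$ the *pot*. Deposits count toward the pot, and returning one counts as a payment. An arbiter with a stake of $n_i$ shares also receives $n_ig$. Stakes are zero unless stated otherwise.

The mechanism of Freeman et al. is a one-round example. It settles at the fraction of positive reports and compares each arbiter with a random peer. Agreement on 0 pays $k\bar\mu$ and agreement on 1 pays $k(1-\bar\mu)$. Here $\bar\mu=(\mu_0+\mu_1)/2$, and $\mu_s$ is the probability that a peer's signal is positive given one's own signal $s$. With $\delta=\mu_1-\mu_0>0$, truthful reporting is an equilibrium when $k\ge 2|n_i|/(m\delta)$ for all $i$.

**Bribes.** A *bribe* is a public contract posted before the vote. In each round it may accept messages from finite sets, sent by the arbiters and by finitely many outsiders. Messages are sent and published together with the ballots. At the end, the contract makes nonnegative payments determined by the public record. Its *escrow* is its largest total payment over all records, on or off the equilibrium path.

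In Section 3, $X$ is commonly known when voting begins, and *equilibrium* means subgame perfect equilibrium in behavior strategies. The game does not depend on $X$, so accuracy must come from the choice of equilibrium. A mechanism *withstands escrow $W$ with error $\epsilon$* if, for every bribe with escrow at most $W$ and each $x\in\{0,1\}$, some equilibrium has $\mathbb E|g-x|\le\epsilon$.

**Degree.** Let $O\subset\mathbb R^d$ be bounded and open, and let $z:\overline O\to\mathbb R^d$ be continuous with no zero on $\partial O$. The Brouwer degree $\deg(z,O)$ is additive in $O$, multiplicative on products, and invariant under homotopies with no zero on $\partial O$. If it is nonzero, then $z$ has a zero in $O$.

Hopf's extension theorem states that if $P$ is a compact connected oriented $d$-manifold with boundary, $d\ge 2$, then every continuous map $\partial P\to S^{d-1}$ of degree zero extends to $P$ (Guillemin and Pollack 1974, §3.6). We use the following consequence.

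> **(H)** If $d\ge2$, $O$ is connected, and $\deg(z,O)=0$, then $z$ can be changed on a compact subset of $O$ into a continuous map with no zeros.

To obtain it, enclose the zeros in the interior of such a manifold $P\subset O$. Extend $z/|z|$ from $\partial P$, and multiply by a positive continuous extension of $|z|$ from $\partial P$.

## 3 Mechanism

Figure 1 describes the manipulator's contract, which is itself a small forecasting mechanism.

> 1. **Voting stage.** In each round:
>    - (a) An outsider forecasts the arbiters' mixed strategies and earns a small quadratic score.
>    - (b) For certain forecasts, each arbiter is promised *insurance* against the expected loss from her ballot.
>    - (c) Each arbiter is promised a small *steering bonus*, depending on her ballot and the forecast.
> 2. **Payment stage.**
>    - (a) All forecasters are paid.
>    - (b) Forecasts close to a target profile are called *quiet* and carry no insurance. The promises made to arbiters in a round are paid only if every later forecast is quiet.
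>
> **Figure 1:** The bribe.

Insurance makes arbiters indifferent among their ballots, so that an arbitrarily small bonus directs them. The difficulty is that it is not affordable everywhere.

**Example 1.** Add a third ballot, *alarm*, to a majority vote among many arbiters. If both 0 and 1 receive votes, any arbiters who raised the alarm share the pot. Unanimous votes remain equilibria. When everybody tosses a coin between 0 and 1, each arbiter could earn nearly $R$ by raising the alarm, so holding the panel at that profile costs about $mR$. The manipulator can go around this barrier, because the alarm is worth only about $2R/m$ once half the panel raises it. But the designer can add a second alarm that detects the detour, then a third, and so on.

Lemma 2 shows that no such construction can protect both outcomes.

### Analysis

We begin with a single round, with ballot sets $A_i$ and payments $t_i(a)\ge0$ summing to at most $R$. A dummy message lets us assume $|A_i|\ge2$. Let $\Delta$ be the product of the arbiters' simplices of mixed ballots, and let $\Delta^\circ$ be the set of fully mixed profiles. Degrees are taken in the affine hull of $\Delta$, which has dimension at least 2. Let $L$ be its space of directions.

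Let $T_i(a_i,\sigma)$ be the expected payment for ballot $a_i$ against $\sigma_{-i}$, and let $\overline T_i(\sigma)$ be its maximum over $a_i$. Fix $W'>R$ and $\eta>0$. Define the *regret*, the *excess*, and the total excess of $\tau$ against $\sigma$ by
$$r_i=\overline T_i-T_i,\qquad e_i=\max\{r_i-\eta,0\},\qquad F(\tau,\sigma)=\sum_i\sum_{a_i}\tau_i(a_i)\,e_i(a_i,\sigma).$$
Let $B_i(\sigma)=\{a_i:e_i(a_i,\sigma)<\eta\}$ be the set of nearly optimal ballots, and put
$$\lambda=\frac{R}{R+W'}<\frac12,\qquad \Omega=\{\sigma\in\Delta:\ \sigma_i(B_i(\sigma))>\lambda\text{ for all }i\}.$$
The set $\Omega$ is open in $\Delta$ and contains every Nash equilibrium. On it, insurance is affordable.

**Lemma 1.** *For each $\sigma\in\Omega$ there are payments $c_i^\sigma(a)\ge0$ such that $\sum_i c^\sigma_i(a)\le W'+m\eta$ for every $a$, and*
$$\mathbb E_{a_{-i}\sim\sigma_{-i}}\,c^\sigma_i(a_i,a_{-i})=e_i(a_i,\sigma)\quad\text{for every } i \text{ and } a_i .$$

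*Proof.* We run the mechanism on a simulated vote in which good and bad ballots trade places. Write $B_j=B_j(\sigma)$, $p_j=\sigma_j(B_j)$, and $\theta=R/W'=\lambda/(1-\lambda)$. Given $a$, form $\tilde a$ independently across arbiters:

- If $a_j\notin B_j$, then with probability $\theta$ redraw it from $\sigma_j$ conditioned on $B_j$.
- If $a_j\in B_j$, then with probability $\theta(1-p_j)/p_j$ redraw it from $\sigma_j$ conditioned on the complement of $B_j$.

The second probability is below 1 because $p_j>\lambda$. Under $\sigma_j$, mass $\theta(1-p_j)$ moves in each direction, so the operation preserves $\sigma_j$.

Set $\tilde c_i(a)=\eta+\mathbb E[t_i(\tilde a)\mid a]/\theta$. These payments sum to at most $m\eta+W'$. Fix $a_i$ and draw $a_{-i}\sim\sigma_{-i}$. If $a_i\in B_i$, then $\mathbb E\tilde c_i\ge\eta>e_i$. Otherwise $\tilde a_i\in B_i$ with probability $\theta$, independently of $\tilde a_{-i}\sim\sigma_{-i}$, and hence
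$$\mathbb E\tilde c_i\ge\eta+(\overline T_i-2\eta)\ge r_i-\eta=e_i .$$
Multiplying $\tilde c_i$ by a factor in $[0,1]$ that depends only on $a_i$ gives equality. ∎

Let $\kappa=1-2\lambda>0$. A *response map* is a continuous $\rho:\Delta\to\Delta^\circ$ with $F(\rho(\sigma),\sigma)<\kappa\eta$ for all $\sigma$. The logit map $\rho_i(\sigma)(a_i)\propto\exp(-\beta r_i(a_i,\sigma))$ has total expected regret at most $\sum_i|A_i|/\beta$, so it is a response map for large $\beta$. By Markov's inequality, every response map satisfies
$$\rho_i(\sigma)(B_i(\sigma))>2\lambda. \tag{1}$$
Likewise, the compact set $N=\{\sigma:F(\sigma,\sigma)\le\kappa\eta\}$ lies in $\Omega$.

All fixed points of a response map therefore lie in $\Omega^\circ=\Omega\cap\Delta^\circ$. For a connected component $C$ of $\Omega^\circ$, define $\deg C=\deg(\mathrm{id}-\rho,C)$. This does not depend on $\rho$, because convex combinations of response maps are response maps. By compactness, only finitely many components contain fixed points of $\rho$. Their degrees sum to $\deg(\mathrm{id}-\rho,\Delta^\circ)$, which is 1, as is seen by deforming $\rho$ to a constant.

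**Lemma 2.** *Exactly one component $C^*$ of $\Omega^\circ$ has nonzero degree. Its degree is 1, and its closure contains a Nash equilibrium $\sigma^*$ of the unbribed round.*

*Proof.* Suppose $C$ and $C'$ have nonzero degree. We take two copies of the vote and gradually blend them. For $s\in[0,\frac12]$, define
$$H_s(\sigma,\sigma')=\big(\sigma-(1-s)\rho(\sigma)-s\rho(\sigma'),\ \ \sigma'-(1-s)\rho(\sigma')-s\rho(\sigma)\big).$$
At a zero of $H_s$, the profile $\sigma$ is fully mixed and $\sigma\ge\rho(\sigma)/2$ in every coordinate. By (1), $\sigma\in\Omega^\circ$. The same holds for $\sigma'$. The boundary of a component of $\Omega^\circ$ is disjoint from $\Omega^\circ$, so $H_s$ has no zero on the boundary of $C\times C'$. Thus
$$\deg(H_{1/2},C\times C')=\deg(H_0,C\times C')=\deg C\cdot\deg C'\ne0 .$$
So $H_{1/2}$ has a zero in $C\times C'$. At this zero $\sigma=\sigma'$, which forces $C=C'$.

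Since the degrees sum to 1, there is exactly one such component and it has degree 1. It contains a fixed point of the logit map for every large $\beta$. Any limit point of these as $\beta\to\infty$ has zero regret. ∎

This is the step that needs $W'>R$: each arbiter can give half her probability to the other copy and remain insurable.

We next choose where to insure and how to steer. Given continuous maps $\phi:\Delta\to[0,1]$ and $y:\Delta\to L$, and a number $\gamma>0$, let
$$V_i(a_i,\sigma)=-(1-\phi(\sigma))\,e_i(a_i,\sigma)-\gamma\, y_i(\sigma)(a_i).$$
Call $\sigma$ *stationary* if each $\sigma_i$ is supported on maximizers of $V_i(\cdot,\sigma)$. For a radius $\alpha>0$, write $U_j=\{\sigma\in\Delta:|\sigma-\sigma^*|\le j\alpha\}$, using the Euclidean norm.

**Lemma 3.** *For every sufficiently small $\alpha$, there are $\phi$ and $y$ such that $\phi$ vanishes on $U_2$ and outside $\Omega$, and for every $\gamma>0$ all stationary profiles lie in $U_1$.*

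*Proof.* Take $\alpha$ so small that $U_5\subset\Omega$, that $F(\sigma^*,\sigma)=0$ for all $\sigma\in U_5$, and that within distance $5\alpha$ of $\sigma^*$ the polytope $\Delta$ agrees with a convex cone with apex $\sigma^*$. The second condition can be met because ballots in the support of $\sigma^*$ have regret below $\eta$ near $\sigma^*$. The convex set $U_5\cap\Delta^\circ$ meets $C^*$, and so lies in $C^*$.

Choose a fully mixed $\sigma^\dagger$ with $|\sigma^\dagger-\sigma^*|<\alpha$, close enough to $\sigma^*$ that $F(\sigma^\dagger,\sigma)<\kappa\eta$ on $U_5$. Interpolating between $\sigma^\dagger$ and a logit map gives a response map $\rho$ that equals $\sigma^\dagger$ on $U_4$. Put $z=\mathrm{id}-\rho$. Its only zero in $U_4$ is $\sigma^\dagger$, which has local degree 1. Hence $z$ has degree 0 on $C^*\setminus U_3$.

This open set is connected. Indeed, the shell $(U_4\setminus U_3)\cap\Delta^\circ$ is path connected, by the cone condition and because the dimension is at least 2. Any path in $C^*$ that passes through $U_3$ can be rerouted through the shell.

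Apply (H) to $C^*\setminus U_3$, and to each of the finitely many components other than $C^*$ that contain zeros of $z$. These have degree 0 by Lemma 2. We obtain a continuous $y:\Delta\to L$ whose only zero is $\sigma^\dagger$, and which equals $z$ outside a compact set $Q\subset\Omega^\circ\setminus U_3$. Choose a continuous $\phi$ with
$$\phi=1\ \text{ on }\ Q\cup\{\sigma\in N:|\sigma-\sigma^*|\ge3\alpha\},\qquad \phi=0\ \text{ on }\ U_2\cup(\Delta\setminus\Omega).$$
This is possible because the two sets are compact and disjoint.

If $\sigma$ is stationary, then for all $\tau\in\Delta$,
$$\langle V(\sigma),\tau-\sigma\rangle=(1-\phi(\sigma))\big(F(\sigma,\sigma)-F(\tau,\sigma)\big)+\gamma\langle y(\sigma),\sigma-\tau\rangle\le0. \tag{2}$$
For each $\sigma\notin U_1$ we find a $\tau$ violating (2).

- If $\sigma\in Q$, then $\sigma$ is fully mixed, so we may take $\tau=\sigma-sy(\sigma)$ for small $s>0$. The first term is zero and the second is positive.
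- If $\sigma\in U_3\setminus U_1$, take $\tau=\sigma^*$. The first term is nonnegative. The second is $\gamma\langle\sigma-\sigma^\dagger,\sigma-\sigma^*\rangle$, which is positive because $|\sigma-\sigma^*|>|\sigma^\dagger-\sigma^*|$.
- If $\sigma\notin Q\cup U_3$, take $\tau=\rho(\sigma)$. The second term is $\gamma|y(\sigma)|^2>0$. The first is zero if $\sigma\in N$. Otherwise it is nonnegative, since $F(\sigma,\sigma)>\kappa\eta>F(\tau,\sigma)$. ∎

A contract cannot observe $\sigma$, so it pays an outsider to forecast it. The next lemma does this with finitely many messages, and leaves room for the effects of other rounds. Distances between distributions are in total variation.

**Lemma 4.** *Fix a round with pot $R$, and fix $W'>R$. There is a profile $\bar\sigma$ with the following property. For every $\epsilon>0$ there exist a finite set of forecasts $\hat\sigma$, some designated quiet, a forecaster's score in $[0,\epsilon]$, payments $b_i(a,\hat\sigma)\ge0$, and a number $\xi>0$ such that:*

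1. *$\sum_i b_i\le W'+\epsilon$ always, and $\sum_i b_i\le\epsilon$ when the forecast is quiet.*
2. *If each arbiter's payoff is $t_i(a)+b_i(a,\hat\sigma)+\psi_i(a,\hat\sigma)+\chi_i(\hat\sigma)$, where $|\psi_i|\le\xi$ and $\chi_i$ is arbitrary, then in every Nash equilibrium the forecast is quiet and the distribution of ballots is within $\epsilon$ of $\bar\sigma$.*

*Proof.* It suffices to find a target that depends on $\epsilon$. We can then take $\bar\sigma$ to be a limit point of the targets as $\epsilon\to0$.

Set $\eta=\epsilon/(3m)$ and use the target $\sigma^*$ of Lemma 2. Apply Lemma 3 with $\alpha$ so small that every profile in $U_2$ gives a ballot distribution within $\epsilon$ of $\sigma^*$. Choose $\gamma$ so that every coordinate of $\gamma y$ has absolute value at most $\eta/2$. The forecasts form a finite $\xi$-net of $\Delta$, and those in $U_2$ are quiet. Define
$$b_i(a,\hat\sigma)=\phi(\hat\sigma)\,c_i^{\hat\sigma}(a)+\min\{r_i(a_i,\hat\sigma),\eta\}+\frac\eta2-\gamma\, y_i(\hat\sigma)(a_i),$$
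where the first term is zero outside $\Omega$. Part 1 follows from Lemma 1 and the vanishing of $\phi$ on $U_2$.

The forecaster receives $\epsilon\,(1-|\hat\sigma-\mathbf 1_a|^2/(2m))$, where $\mathbf 1_a\in\Delta$ is the realized pure profile. If the arbiters play $\sigma$, her expected score is a constant minus $\epsilon|\hat\sigma-\sigma|^2/(2m)$. So in equilibrium she uses only forecasts within $\xi$ of $\sigma$.

When $\hat\sigma=\sigma$, the expectation of $t_i+b_i$ for ballot $a_i$ is exactly
$$\overline T_i(\sigma)+\eta/2+V_i(a_i,\sigma). \tag{3}$$
When $|\hat\sigma-\sigma|\le\xi$, it differs from (3) by an amount that tends to zero uniformly with $\xi$. This is because the payments $c_i^{\hat\sigma}$ are uniformly bounded and (3) is continuous. The term $\chi_i$ does not affect comparisons between ballots.

Consequently, along any sequence of equilibria with $\xi\to0$, every limit point of the arbiters' profiles is stationary, and so lies in $U_1$. For some $\xi\le\alpha/2$, all equilibria therefore have $|\sigma-\sigma^*|\le3\alpha/2$, whatever $\psi$ and $\chi$ are. Then $\sigma$ and all forecasts used lie in $U_2$. ∎

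Using a separate escrow for each round would multiply the bound by the number of rounds. Step 2(b) of Figure 1 lets one escrow serve them all.

**Theorem 1.** *Consider any transparent mechanism with pot $R$, whose arbiters hold no stakes, and let $W>R$. There is a distribution $\nu$ over its leaves such that, for every $\epsilon>0$, some bribe with escrow at most $W$ has the following property. In every equilibrium, the distribution of the leaf is within $\epsilon$ of $\nu$, and with probability one the bribe pays at most $\epsilon$.*

*In particular, no transparent mechanism withstands an escrow $W>R$ with error below $1/2$.*

*Proof.* Fix $W'\in(R,W)$, and let $H\ge1$ bound the depth of the tree.

Define distributions $\nu_h$ over leaves by backward induction, starting with point masses at the leaves. At an internal node $h$, let $t_i^h(a)$ be the expected payment when ballots $a$ are cast, the next node $h'$ is drawn, and the leaf is drawn from $\nu_{h'}$. This defines a round with pot $R$, and Lemma 4 gives it a target $\bar\sigma_h$. Let $\nu_h$ result from playing $\bar\sigma_h$ and continuing with $\nu_{h'}$. Let $\nu$ be the distribution at the root.

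Now work from the root down. At each internal node $h$, apply Lemma 4 with a tolerance $\epsilon_h$, obtaining payments $b^h$ and a margin $\xi_h$. Choose the tolerances so that
$$\epsilon_h\le\frac{\min\{\epsilon,W-W'\}}{2H},\qquad \epsilon_h\le\frac{\xi_{h_0}}{H(R+1)}\quad\text{for every strict ancestor }h_0\text{ of }h .$$
Give each node its own forecaster, and combine the payments as in Figure 1.

On any record, at most one round with a non-quiet forecast has its promises paid, namely the last such round. The escrow is therefore at most $W'+2H\max_h\epsilon_h\le W$.

Fix an equilibrium. We claim that at each node $h$, after any earlier messages, the forecast is quiet and the ballot distribution is within $\epsilon_h$ of $\bar\sigma_h$. Assume this for all descendants of $h$, and let $\epsilon'$ be the largest of their tolerances, or zero if there are none. Given the ballots $a$ and forecast $\hat\sigma$ at $h$, arbiter $i$'s expected payoff has four parts:

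- The mechanism's payment is within $RH\epsilon'$ of $t_i^h(a)$, by coupling the later rounds one at a time.
- The promise $b_i^h(a,\hat\sigma)$ is paid in full, since later forecasts are quiet after every $(a,\hat\sigma)$.
- Later promises total at most $H\epsilon'$.
- Earlier promises contribute an amount that depends on $\hat\sigma$ but not on $a$.

Since $(R+1)H\epsilon'\le\xi_h$, Lemma 4 proves the claim at $h$.

Summing the tolerances along a path gives the bounds on the leaf distribution and on the payment. Finally, let $v=\mathbb E_\nu\, g$. Every equilibrium has error at least $v-\epsilon$ for $x=0$, and at least $1-v-\epsilon$ for $x=1$. One of these is at least $1/2-\epsilon$. ∎

We now show that the threshold cannot be lowered. In the *majority mechanism*, an odd number of arbiters each vote 0 or 1. The majority sets $g$, and its members share the pot equally.

**Theorem 2.** *For every $w\in[0,1)$ there is $c>0$ such that, for all sufficiently large odd $m$, the majority mechanism withstands escrow $wR$ with error $e^{-cm}$. This remains true if the arbiters hold any commonly known stakes with $|n_i|\le Re^{cm}$.*

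*Proof.* Choose $\zeta>0$ with $1/(\frac12+2\zeta)>1+w$, and set $c=\zeta^2/4$. Fix a bribe and an outcome $x$. Let $S$ be the set of mixed profiles, including messages and outsiders, in which the expected number of votes for $x$ is at least $(\frac12+\zeta)m$. This set is convex and compact.

Let $u(\sigma)$ list the expected payoffs of all pure actions against $\sigma$. By Brouwer's theorem, the map sending $\sigma$ to the projection of $\sigma+u(\sigma)$ onto $S$ has a fixed point. That point satisfies
$$\sum_j\big[u_j(\tau_j,\sigma_{-j})-u_j(\sigma_j,\sigma_{-j})\big]\le0\quad\text{for all }\tau\in S. \tag{4}$$

Suppose the constraint defining $S$ is tight at $\sigma$. Let $Z_i$ count the votes for $x$ among arbiters other than $i$. Its mean lies between $(\frac12+\zeta)m-1$ and $(\frac12+\zeta)m$. If $\zeta m\ge2$, Hoeffding's inequality shows that, except with probability $q=2e^{-\zeta^2m/2}$,
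$$Z_i>m/2\qquad\text{and}\qquad Z_i+1\le(\tfrac12+2\zeta)m .$$
On this event, $i$ cannot affect the settlement, and a vote for $x$ earns her at least $R/((\frac12+2\zeta)m)$.

Let $\tau$ have every arbiter vote $x$, leaving the outsiders unchanged. Under $\sigma$, the arbiters receive at most $(1+w)R$ in total from the mechanism and the bribe. So the left side of (4) is at least
$$\frac{(1-q)R}{\frac12+2\zeta}-(1+w)R-q\sum_i|n_i|. \tag{5}$$
This is positive for large $m$, a contradiction.

The constraint is therefore slack. Any participant can move slightly toward any action while staying in $S$, so (4) implies that $\sigma$ is a Nash equilibrium. By Hoeffding's inequality, its error is at most $e^{-2\zeta^2m}$. ∎

## 4 Delegation

So far arbiters have kept control of their ballots. Now suppose that an arbiter may irrevocably authorize a contract to vote for her, as in the vote-buying schemes of Daian et al. (2018). Doing so is voluntary.

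Transparency and common knowledge of $X$ are no longer needed. Let $A_i$ be arbiter $i$'s finite set of ballots, or of complete voting plans if there are several rounds. She may have arbitrary private information. She knows her own expected payoff function $u_i(a)$, such as $t_i(a)+n_ig(a)$ with $n_i$ hidden. Assume that every possible $u_i$ takes values in an interval of length $D$.

Call a distribution $\nu$ over ballot profiles *enforceable* if, for each $i$, there is a distribution $\pi^i$ over the other arbiters' ballots such that
$$\mathbb E_\nu\, u_i\ \ge\ \mathbb E_{\pi^i}\,u_i(a_i,\cdot)\quad\text{for every } a_i \text{ and every possible } u_i. \tag{6}$$
When payoffs are known, the minimax theorem shows that this is individual rationality: $\nu$ gives each arbiter at least what she can guarantee alone.

> 1. Each arbiter chooses a ballot $a_i$ and a *pledge* $\ell_i\in\{0,\dots,K\}$. Pledging 0 means staying out of the pool.
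> 2. The pool draws $J$ uniformly from $\{1,\dots,K\}$. Arbiters with $\ell_i<J$ are *holdouts*.
>    - (a) With no holdout, the ballots are drawn from $\nu$.
>    - (b) With one holdout $j$, she votes $a_j$ and the other ballots are drawn from $\pi^j$.
>    - (c) With several holdouts, every arbiter's own ballot is cast.
> 3. Arbiter $i$ receives $\epsilon\ell_i/(mK)$, plus $D/K$ if $\ell_i>\min_j\ell_j$.
>
> **Figure 2:** The voting pool.

**Theorem 3.** *Let $\nu$ be enforceable, $K\ge1$, and $\epsilon>0$. The pool has escrow at most $mD/K+\epsilon$. After $K$ rounds of eliminating strictly dominated actions, every arbiter pledges $K$, whatever her information. The ballots then have distribution $\nu$ independently of $X$, and the pool pays $\epsilon$.*

*Proof.* The escrow bound follows from step 3. Suppose all pledges below some $\ell<K$ have been eliminated. Compare $(a_i,\ell)$ with $(a_i,\ell+1)$ against any surviving actions of the others. The ballots cast can differ only when $J=\ell+1$.

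If another arbiter pledges $\ell$, raising the pledge costs $i$ at most $D/K$ in expectation and earns her the bonus $D/K$. If all others pledge more than $\ell$, then when $J=\ell+1$ it takes her from case (b) to case (a). This is weakly better by (6), and she loses no bonus. In both cases she also gains $\epsilon/(mK)$. So $(a_i,\ell)$ is strictly dominated, and the theorem follows by induction. ∎

**Corollary 1.** *Suppose ballots can be delegated and stakes are bounded.*

1. *If truthful reporting of signals is a Bayes–Nash equilibrium of a finite mechanism for all admissible stakes, then a pool with arbitrarily small escrow makes its settlement independent of $X$.*
2. *In the mechanism of Freeman et al., if $k\ge2|n_i|/(m\delta)$ for all admissible stakes, then such a pool can force either settlement, 0 or 1.*

*Proof.* For part 1, let $\nu$ be the prior distribution of the signals and let $\pi^i=\nu_{-i}$. For a fixed stake and a fixed alternative report, averaging the equilibrium inequality over $i$'s signal gives (6).

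For part 2, leaving a unanimous vote forfeits at least $k\min\{\bar\mu,1-\bar\mu\}\ge k\delta/2$. It gains at most $|n_i|/m\le k\delta/2$ in the market. Both unanimous profiles therefore satisfy (6). ∎

Freeman et al. suggest using multi-task peer prediction (Dasgupta and Ghosh 2013; Shnayder et al. 2016) to make truth the best-paying equilibrium. This does not stop the pool, since part 1 uses only the fact that truth is an equilibrium.

## 5 Parameter Calibration

Freeman et al. consider a market in which traders put $M=\$10^6$ at risk, and find that a fee near $f=5\%$ supports truthful reporting in plausible cases. Without deposits, this gives a pot of \$50,000.

In the setting of Theorem 1, an escrow of \$50,001 defeats every transparent way of spending that pot. For one of the two outcomes, shares that should be worthless have an expected payout of nearly fifty cents or more, and the manipulator recovers almost all of his escrow. To withstand an escrow $W$, the arbiters must therefore post total deposits of at least $W-fM$.

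Theorem 2 gives a guarantee in the other direction. Take $w=1/2$, $\zeta=0.05$, and zero stakes. Expression (5) is positive at $m=2401$, so that panel withstands an escrow of \$25,000 with error below $10^{-5}$. We have not optimized the panel size.

For delegation, consider the mechanism of Freeman et al. with $mk=\$50{,}000$ and zero stakes. Here $D\le k$, so a pool with $K=100$ needs just over \$500. The guarantee uses $K$ steps of iterated reasoning, and human arbiters may stop well short of that.

## 6 Conclusion

For transparent mechanisms and commonly known outcomes, the threshold for resisting public bribes is the pot. Larger panels, bounties, and appeals cannot raise it, and majority voting approaches it. If ballots can be delegated, no truthful mechanism with bounded stakes has a positive threshold.

Secrecy together with a ban on delegation escapes both results. If a contract sees only the settlement and its own messages, a unanimous truthful vote among three or more informed arbiters remains an equilibrium of the majority mechanism under any bribe, because no single ballot changes the settlement. Several intermediate cases remain open. We do not know the threshold without delegation when the manipulator can send private messages, or when arbiters hold correlated private information at the time of the vote.
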